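# A Characterization of the Jumps of Multigraphs of Every Multiplicity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $T_q$ be the set of Turán densities of finite or infinite families of multigraphs with edge multiplicity at most $q$. A number $\alpha\in[0,q)$ is a jump if some interval $(\alpha,\alpha+\epsilon)$ misses $T_q$. We characterize the jumps for every $q$ by analyzing the second order points of the Motzkin-Straus quadratic program. For $q\ge5$ the non-jumps are exactly the number $3$, a sequence $16/5,\ 45/14,\ 119/37,\dots$ given by Fibonacci numbers, and all of $[\beta,q)$, where $\beta=(73-\sqrt5)/22$ is the limit of the sequence. For these $q$, every number in $[\beta,q]$ is a Turán density, and $\beta$ is the least irrational one. For $q=4$ the non-jumps are $3$ and a fractional linear image of $T_4\setminus\{4\}$, and for $q\le3$ there are none. Finally, for fixed $q$, local optimality is polynomial time verifiable at points whose value is a fixed jump.

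## 1 Introduction

### 1.1 The Problem of Interest

Let $A$ be the adjacency matrix of a multigraph, and let $\lambda(A)$ be the optimal value of the *Motzkin-Straus QP*:

$$\boxed{\begin{array}{ll}\max & x^TAx\\ \text{s.t.} & e^Tx=1,\quad x\ge0.\end{array}}\tag{P}$$

For a simple graph with clique number $\omega$ the value is $1-1/\omega$ [14]. Gibbons, Hearn, Pardalos and Ramana [8] showed that every second order point then has a value of the form $1-1/l$. They derived this from a lemma by which a semidefiniteness property of $A$ can be tested on triples of vertices. How much of this discreteness survives when multiple edges are allowed? As §1.3 explains, this question is the jump problem of Erdős for multigraphs.

A *$q$-multigraph* is a loopless multigraph with multiplicities at most $q$. Let $\mathcal F$ be a possibly infinite family of $q$-multigraphs, each having an edge. Let $\mathrm{ex}(n,\mathcal F)$ be the largest number of edges in an $n$-vertex $q$-multigraph that contains no member of $\mathcal F$. The *Turán density* of $\mathcal F$ is $\lim\mathrm{ex}(n,\mathcal F)/\binom n2$, and $T_q$ is the set of all these densities. A number $\alpha\in[0,q)$ is a *jump for $q$* if $T_q\cap(\alpha,\alpha+\epsilon)=\emptyset$ for some $\epsilon>0$. Otherwise it is a *non-jump*.

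For $q=1$ there are no non-jumps, by the Erdős-Stone theorem. The same holds for $q=2$, by work of Brown, Erdős and Simonovits [1, 2] and of Sidorenko [17]. Rödl and Sidorenko [15] found non-jumps for every $q\ge4$. Horn, La Fleur and Rödl [11] proved that all numbers in $[0,2)$ are jumps for $q\geq 3$. They also proved that, for rational $r\in(0,1]$, the number $q-r$ is a non-jump once $q$ is large. These results do not determine the jumps for any $q\ge3$.

In this paper the jumps are determined for all $q$. Put $\rho_0=0$ and $\rho_{k+1}=1/(3-\rho_k)$. Thus $\rho_k=F_{2k}/F_{2k+2}$ is a ratio of Fibonacci numbers, and it increases to $\rho=(3-\sqrt5)/2$. Define

$$\alpha_k=3+\frac1{5-\rho_k},\qquad \beta=3+\frac1{5-\rho}=\frac{73-\sqrt5}{22}=3.21654\ldots$$

The sequence $\alpha_0,\alpha_1,\dots$ begins $\frac{16}5,\frac{45}{14},\frac{119}{37},\frac{312}{97}$ and increases to $\beta$.

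**Theorem 1** *The set of non-jumps for $q$ is:*

1. *$\{3\}\cup\{\alpha_0,\alpha_1,\alpha_2,\dots\}\cup[\beta,q)$, if $q\ge5$.*
2. *$\{3\}\cup\{3+1/(5-\tau)\mid\tau\in T_4,\ \tau<4\}$, if $q=4$.*
3. *Empty, if $q\le3$.*

**Theorem 2** *For $q\ge5$, the set $T_q$ contains $[\beta,q]$, and all of its members below $\beta$ are rational. For $q\le4$, all members of $T_q$ are rational.*

For hypergraphs, intervals of Turán densities were recently constructed by Liu and Pikhurko [13]. For multigraphs, Theorem 2 gives the exact point at which the continuum begins.

### 1.2 Notation

The all-ones vector and matrix are $e$ and $J$, and $e_i$ is a coordinate vector. The principal submatrix of $A$ on a set $S$ is $A[S]$. We use $\lambda(A)$ for the value of (P) for any real symmetric $A$. "Positive semidefinite" is abbreviated to PSD. A matrix is *$k$-PSD* if all its principal submatrices of order at most $k$ are PSD.

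A *$q$-matrix* is a symmetric matrix with entries in $\{0,\dots,q\}$. Its diagonal need not vanish. A *blow-up* of a $q$-matrix $A=(a_{ij})$ is a multigraph with vertex classes $V_i$ in which distinct vertices $u\in V_i$ and $v\in V_j$ are joined by $a_{ij}$ edges, also when $i=j$.

An *$(m,b)$-clique* of $A$ is a set of $m$ indices such that $a_{ij}>b$ for all distinct $i,j$ in the set.

### 1.3 Optimal Values and Turán Densities

The following link is standard (see [3]).

**Proposition 1** *$T_q$ is the set of suprema of nonempty sets of values $\lambda(A)$, with $A$ a $q$-matrix.*

Proof: Given a set of $q$-matrices, forbid all $q$-multigraphs contained in none of their blow-ups. An $n$-vertex blow-up of $A$ has at most $\lambda(A)n^2/2$ edges, and this bound is asymptotically attained. So the resulting density is the supremum.

Conversely, let $\mathcal F$ have density $\tau$, and fix $k\geq 2$. In large extremal multigraphs, a positive proportion of the $k$-sets have density at least $\tau-1/k$. Hence one $k$-vertex multigraph of such density, with matrix $A$, occurs $\Omega(n^k)$ times for infinitely many $n$. By the theorem of Erdős [7] that dense $k$-uniform hypergraphs contain large complete $k$-partite ones, every blow-up of $A$ lies in an $\mathcal F$-free multigraph. Therefore $(1-1/k)(\tau-1/k)\le\lambda(A)\le\tau$. □

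Thus $T_q$ is closed under suprema and $T_q\subset T_{q+1}$. Also, $\alpha$ is a non-jump exactly when the values of some sequence of $q$-matrices decrease strictly to $\alpha$.

Let $\bar x$ be feasible for (P), with support $S$ and value $\lambda=\bar x^TA\bar x$. It is a *second order point* if:

- $A\bar x\le\lambda e$, with equality on $S$;
- $y^TAy\le0$ for all $y$ supported on $S$ with $e^Ty=0$.

Every local maximum is a second order point. At such a point, $\lambda J-A[S]$ annihilates $\bar x$ and is nonnegative on $e^\perp$, so it is PSD.

Call $A$ *spherical* if $\lambda(A)J-A$ is PSD. Restricting to the support of a global maximum shows that every $q$-matrix has a spherical principal submatrix with the same value.

### 1.4 Outline of the Paper

In §2 we show that, in the absence of large $(m,2)$-cliques, the semidefiniteness of $\alpha J-A$ is decided by submatrices of bounded order. In §3 this is used to associate with each non-jump a configuration in Hilbert space having a special point, and to restrict the values of such configurations. The matching constructions are in §4. Theorems 1 and 2 are proved in §5, and §6 treats the recognition of local maxima.

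## 2 A Key Semidefiniteness Theorem

The result of this section takes the place of the lemma on triples in [8].

**Theorem 3** *For every real $\alpha\ge0$ and all positive integers $q,m$, there is a $k$ such that the following are equivalent for every $q$-matrix $A$ without an $(m,2)$-clique.*

1. *$\alpha J-A$ is PSD.*
2. *$\alpha J-A$ is $k$-PSD.*

The proof combines two ideas from the theory of least eigenvalues of graphs. One is the use of root lattices, due to Cameron, Goethals, Seidel and Shult [4]. The other is Hoffman's replacement of a large clique by an ideal vertex [10].

### 2.1 Short Vectors

Call a nonzero vector $r$ *short* if $|r|^2\le2$. The *components* of a set of vectors are those of the graph joining non-orthogonal pairs.

Witt's theorem [6, Chapter 4] states that a positive definite integral lattice generated by short vectors is an orthogonal sum of copies of $\mathbb Z$, $A_n$, $D_n$, $E_6$, $E_7$ and $E_8$. Such a lattice embeds in $\mathbb Z^p\oplus E_8\oplus\dots\oplus E_8$. Each short vector lies in one of these summands, and $E_8$ has 240 short vectors. This gives:

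**(W)** A finite connected set of more than 240 short vectors with integer inner products is isometric to a set of vectors of the forms $\pm e_i$ and $\pm e_i\pm e_j$.

Discard the unused coordinates, and regard each vector $\pm e_i\pm e_j$ as an edge $ij$. The resulting *coordinate graph* is connected. Consequently:

**(I)** If a real vector has integer inner products with the whole set, then all its coordinates have the same distance from $\mathbb Z$.

A *short extension* of a real symmetric matrix $C$ is a symmetric matrix

$$G=\begin{pmatrix}C&H\\H^T&N\end{pmatrix}$$

with $H$ and $N$ integral and all diagonal entries of $N$ at most 2. For empty $C$ the next lemma is essentially a theorem of Vijayakumar [18]; see also [12].

**Lemma 1** *For every $C$ there is a $k$ such that every $k$-PSD short extension of $C$ is PSD.*

Proof: Call a matrix *critical* if it is not PSD but all its proper principal submatrices are. Suppose the lemma fails. After replacing $C$ by a principal submatrix, we obtain a sequence of critical short extensions $G$ of $C$ whose orders tend to infinity. Let $R$ be the index set of $N$.

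The $2\times2$ minors bound the entries of $G$. We may therefore move boundedly many indices from $R$ into the block $C$, and pass to a subsequence on which the enlarged block is constant. First do this so that $C$ has order at least two. Then $G[\{c\}\cup R]$ is PSD for each index $c$ of $C$.

Identify $R$ with a family of vectors with Gram matrix $N$. They are nonzero and distinct. Otherwise the PSD submatrices of order three would force a zero row or two equal rows in $G$, contradicting criticality.

A critical matrix is not block diagonal, so every component of $R$ contains an $r$ with $H_{cr}\ne0$ for some $c$. By Bessel's inequality there are at most $2\operatorname{tr}C$ components. Along a subsequence, each has bounded size or size tending to infinity. Move the bounded ones into $C$. Represent the others as in (W), on disjoint sets of coordinates. The number of coordinates of each component tends to infinity.

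Since $G[\{c\}\cup R]$ is PSD, there is a real vector $\psi_c$ with

$$\langle\psi_c,r\rangle=H_{cr}\quad(r\in R),\qquad|\psi_c|^2\le C_{cc}.$$

By (I) and the norm bound, eventually every coordinate of $\psi_c$ is at distance less than $1/4$ from an integer. Let $\phi_c$ be the nearest integer vector. Then $|\phi_c|\le2|\psi_c|$. Moreover $\langle\phi_c-\psi_c,r\rangle$ is an integer of absolute value less than $1/2$, so $\langle\phi_c,r\rangle=H_{cr}$.

The matrix $\Phi$ with columns $\phi_c$ has bounded entries and boundedly many nonzero rows. We may assume that $M=\Phi^T\Phi$ is constant. Now $G$ is the Gram matrix of the vectors $\phi_c$ and $r$, plus $C-M$ in the upper left block. It suffices to show $C\succeq M$, since this makes $G$ PSD.

Fix $s$. For each nonzero row $i$ of $\Phi$, choose a tree with $s$ vertices through $i$ in the coordinate graph. Let $R'\subset R$ consist of the edges of these trees, and let $\Pi$ be the projection onto their span. Within its $s$ coordinates, each tree spans the hyperplane orthogonal to a $\pm1$ vector. Hence $|e_i-\Pi e_i|^2\le1/s$ for each such $i$.

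The size of $R'$ is bounded, so eventually $R'\ne R$. The submatrix of $G$ on $R'$ and the indices of $C$ is then PSD, and its Schur complement gives

$$C\succeq\Phi^T\Pi\Phi=M-O(1/s).$$

The implied constant depends only on $C$. Letting $s\to\infty$ proves $C\succeq M$. □

### 2.2 Adjoining Centers

**Lemma 2** *Fix $\alpha,q,k$, and let $s$ be sufficiently large. Let $A$ be a $q$-matrix with $\alpha J-A$ $(s+k)$-PSD. Let $S$ be a set of $s$ indices on which all off-diagonal entries have the same value $b\le2$. Then $A$ extends by one index $c$ to a $q$-matrix $A'$ such that:*

1. *$a_{cc}=b$.*
2. *For each old index $w$, we have $a_{cw}=a_{iw}$ for all but at most $8\alpha$ indices $i\in S$.*
3. *$\alpha J-A'$ is $k$-PSD.*

Proof: Fix $w$, and take Gram vectors $v_i$ for $\alpha J-A$ on $S\cup\{w\}$. Let $\bar a_w$ be the mean of $a_{iw}$ over $i\in S$, and put $y_i=a_{iw}-\bar a_w$ and $z=\sum_{i\in S}y_iv_i$. Since $\sum y_i=0$,

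$$|z|^2=\sum(b-a_{ii})y_i^2\le2|y|^2,\qquad\langle z,v_w\rangle=-|y|^2.$$

As $|v_w|^2\le\alpha$, the Cauchy-Schwarz inequality gives $|y|^2\le2\alpha$. So all but at most $8\alpha$ of the integers $a_{iw}$ are at distance less than $1/2$ from $\bar a_w$. Let $a_{cw}$ be their common value, and put $a_{cc}=b$.

Consider a principal submatrix of $\alpha J-A'$ of order at most $k$ that includes $c$. Take Gram vectors for $S$ together with its old indices, and represent $c$ by $\frac1s\sum_{i\in S}v_i$. This shows that the submatrix is entrywise within $O(1/s)$ of a PSD matrix, with a constant depending only on $\alpha$ and $q$. There are finitely many $q$-matrices of order at most $k$, and the PSD cone is closed. So for large $s$ the submatrix is PSD. □

Proof of Theorem 3: Only *2* ⇒ *1* needs proof. Fix $\alpha$ and $q$. Say that $w$ is *near* $c$ if $2a_{cw}-a_{cc}-a_{ww}\le2$. We prove the following for $b\in\{-1,0,1,2\}$ and $m\ge1$, by lexicographic induction on $(b,m)$.

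*Claim $(b,m)$.* For every $t$ there is a $k$ with the following property. Let $A$ be a $q$-matrix with $\alpha J-A$ $k$-PSD. Let $K,U$ be index sets such that $|K|\le t$, the set $U$ contains no $(m,b)$-clique, and every index outside $U$ is near a member of $K$. Then $\alpha J-A$ is PSD.

The theorem is Claim $(2,m)$ with $K$ empty.

If $m=1$, then $U$ is empty. For each $w\notin K$, replace the basis vector $e_w$ by $e_w-e_c$, where $w$ is near $c\in K$. This turns $\alpha J-A$ into a $(k-t)$-PSD short extension of $(\alpha J-A)[K]$. There are finitely many possibilities for that block, so Lemma 1 applies. If $b=-1$, then $|U|<m$, and we move $U$ into $K$ and argue in the same way.

Let $b\ge0$ and $m\ge2$. Take $k'$ from Claim $(b,m-1)$ for $t+1$. Choose $s>(8\alpha+1)m$ large enough for Lemma 2 with $k'$.

Suppose that $U$ has no $s$ indices with all mutual entries equal to $b$. By Ramsey's theorem it has no $(m',b-1)$-clique, where $m'$ depends only on $s$ and $m$. So Claim $(b-1,m')$ applies.

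Otherwise let $S\subset U$ be such a set. Taking $k\ge s+k'$, adjoin $c$ by Lemma 2, and put

$$K'=K\cup\{c\},\qquad U'=\{w\in U\mid a_{cw}>b\}.$$

Every $w\in U\setminus U'$ is near $c$, since $2a_{cw}-b-a_{ww}\le b$. By the choice of $s$, any $(m-1,b)$-clique in $U'$ could be extended by a member of $S$ to an $(m,b)$-clique in $U$. So $U'$ has no such clique, and Claim $(b,m-1)$ shows that $\alpha J-A'$ is PSD. Hence so is $\alpha J-A$. □

## 3 Necessary Conditions for a Non-Jump

### 3.1 Limit Configurations

Fix $q$. An *$\alpha$-configuration* is a weakly compact subset $\mathcal C$ of a separable real Hilbert space such that the closed convex hull of $\mathcal C$ contains $0$, and

$$a(u,v):=\alpha-\langle u,v\rangle\in\{0,\dots,q\}\qquad\forall\,u,v\in\mathcal C.$$

A point $u$ is *heavy* if $a(u,u)\ge3$. Since $|u|^2=\alpha-a(u,u)$, a heavy point can exist only if $\alpha\ge3$.

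Each finite subset of $\mathcal C$ defines a $q$-matrix. For convex weights $x$,

$$\sum_{u,v}x_ux_v\,a(u,v)=\alpha-\Big|\sum_ux_uu\Big|^2.\tag{1}$$

So $\alpha$ is the supremum of the values of these matrices.

**Lemma 3** *Let $A_n$ be spherical $q$-matrices with $\lambda(A_n)\to\alpha$. Then an $\alpha$-configuration exists. If each $A_n$ has an $(n,2)$-clique, then there is one with a heavy point.*

Proof: The Gram vectors of $\lambda(A_n)J-A_n$ have squared length at most $q$. They have mean zero under the weights of a global maximum. Independent sampling shows that, for each $j$, some $j$-tuple of them has an average of squared length at most $q/j$.

Take a countable set of labels, consisting of a block of size $j$ for each $j$. For each $n$, map the $j$th block to such a $j$-tuple of indices of $A_n$. If the cliques are given, add labels $\ell_1,\ell_2,\dots$, and map $\ell_1,\dots,\ell_n$ onto the clique of $A_n$ and the rest arbitrarily.

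Along a diagonal subsequence, the entry of $A_n$ belonging to each pair of labels is eventually constant. Call the limit $a$. The kernel $\alpha-a$ is PSD. Let $\mathcal C$ be the weak closure of its Gram vectors. This set is bounded, hence weakly compact, and the block averages tend to $0$. Taking weak limits in one argument at a time shows that all inner products in $\mathcal C$ lie in $\alpha-\{0,\dots,q\}$.

If the cliques are given, let $u$ be the weak limit of a subsequence of the vectors of the $\ell_i$. Then $a(u,\ell_j)\ge3$ for every $j$, and so $a(u,u)\ge3$. □

**Corollary 1** *Every $\alpha\in T_q$ has an $\alpha$-configuration. Every non-jump $\alpha$ has one with a heavy point.*

Proof: The first statement follows from §1.3 and Lemma 3. For the second, take spherical $A_n$ with $\lambda(A_n)$ decreasing strictly to $\alpha$. No $\alpha J-A_n$ is PSD.

Fix $k$. If $\alpha J-B$ is not PSD, then neither is $\alpha'J-B$ for $\alpha'$ close to $\alpha$. There are finitely many $q$-matrices $B$ of order at most $k$, so $\alpha J-A_n$ is $k$-PSD for large $n$. By Theorem 3, for each $m$ the matrices $A_n$ eventually have $(m,2)$-cliques. Apply Lemma 3 to a subsequence. □

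### 3.2 Configurations with a Heavy Point

Call $(R,z)$ an *integral pair* if $R$ is a set of vectors with integer inner products, $z$ lies in the closed span of $R$, and $\langle z,r\rangle\in\mathbb Z$ for all $r\in R$. The following reduction produces the Fibonacci numbers.

**Lemma 4** *Let $(R,z)$ be an integral pair and $n$ a positive integer, with $0<|z|^2<2/(2n-1)$. Suppose that every $r\in R$ not orthogonal to $z$ satisfies $\langle z,r\rangle=\pm1$ and $|r|^2\le n$. Then there is an integral pair $(R\cap z^\perp,z')$ with*

$$|z'|^2=n-1/|z|^2.$$

Proof: Changing signs, assume $\langle z,r\rangle\in\{0,1\}$ on $R$. Since $z\ne0$, some $r_0$ has $\langle z,r_0\rangle=1$. Every such vector has squared length at least $1/|z|^2>n-1/2$, hence exactly $n$. If $r_1\neq r_0$ were another, then $\langle r_0,r_1\rangle\le n-1$, and

$$4=\langle z,r_0+r_1\rangle^2\le|z|^2(4n-2)<4.$$

So $r_0$ is unique. Thus $z=tr_0+w$, with $w$ in the closed span of $R\cap z^\perp$. Taking the inner product with $z$ gives $t=|z|^2$. The vector $z'=z/|z|^2-r_0$ has the required properties. □

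**Theorem 4** *Let $3<\alpha<4$, and suppose that some $\alpha$-configuration has a heavy point. Then the following hold.*

1. *If $\alpha<\beta$, then $\alpha=\alpha_k$ for some $k$.*
2. *If $q=4$, then $\alpha=3+1/(5-\tau)$ for some $\tau\in T_4$ with $\tau<4$.*

Proof: Let $u\in\mathcal C$ be heavy. Then $a(u,u)=3$, and $\sigma:=|u|^2=\alpha-3$ lies in $(0,1)$. Put $R=\{v-u\mid v\in\mathcal C\}$ and $b_v=a(u,v)-3$. We have

$$\langle-u,v-u\rangle=b_v,\qquad|v-u|^2=3+2b_v-a(v,v)\le3+2b_v.$$

The inner products within $R$ are integers, and $-u$ lies in the closed convex hull of $R$. So $(R,-u)$ is an integral pair. By Cauchy-Schwarz,

$$b_v^2\le\sigma(3+2b_v).\tag{2}$$

In particular $b_v\ge0$.

*Proof of 1.* Here $\sigma<1/(5-\rho)<2/9$, so (2) forces $b_v\in\{0,1\}$. Lemma 4 with $n=5$ gives an integral pair $(R_1,z_1)$ in which all vectors of $R_1$ have squared length at most 3, and

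$$|z_1|^2=5-1/\sigma<\rho.$$

Consider any integral pair $(R',z)$ with squared lengths at most 3 in $R'$ and with $y=|z|^2\in(0,\rho)$. Since $3y<4$ and $y<2/5$, Lemma 4 applies with $n=3$. It yields a pair with $|z'|^2=y'=3-1/y$. Using $\rho=3-1/\rho$, we get

$$\rho-y'=\frac{\rho-y}{\rho y}>4(\rho-y).$$

So $y'<\rho$, and the step can be repeated unless $y'=0$. It cannot be repeated forever, since $\rho-y'\le\rho$. Hence finitely many applications of $y\mapsto3-1/y$ carry $|z_1|^2$ to $0$. This means $|z_1|^2=\rho_k$ for some $k$, and so $\alpha=\alpha_k$.

*Proof of 2.* Split $\mathcal C$ into $\mathcal C_3$ and $\mathcal C_4$ according to the value of $a(u,v)$. Every convex combination $w$ of points of $\mathcal C_3$ has $\langle w,u\rangle=|u|^2$, so $|w|^2\ge\sigma$. It follows that $\mathcal C_4\ne\emptyset$. By (1), it also follows that finite subsets of $\mathcal C_3$ have value at most 3.

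Let $\tau$ be the supremum of the values of finite subsets of $\mathcal C_4$. Then $\tau\in T_4$ and $\tau\le\alpha<4$. Entries between the two parts are at most 4, so

$$\alpha\le\lambda\begin{pmatrix}3&4\\4&\tau\end{pmatrix}=3+\frac1{5-\tau}.$$

The finite subsets of $\{u\}\cup\mathcal C_4$ give the opposite inequality. □

### 3.3 Configurations without a Heavy Point

**Theorem 5** *If some $\alpha$-configuration has no heavy point, then $\alpha$ is rational.*

Proof: For $u\in\mathcal C$, the set $\{v\in\mathcal C\mid a(u,v)=a(u,u)\}$ is a weak neighborhood of $u$ in $\mathcal C$. On it, $|v-u|^2=a(u,u)-a(v,v)\le2$. By compactness, finitely many of these sets cover $\mathcal C$, say those of $u_0,\dots,u_t$.

Let $R$ be the set of short vectors of the form $v-u_i$ with $v\in\mathcal C$. Their inner products are integers, so $R$ is discrete and hence countable. Let $\Pi$ be the projection onto the closed span of $R$.

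We claim that $\langle\Pi z,\Pi z'\rangle$ is rational whenever $z$ and $z'$ have integer inner products with $R$. By Bessel's inequality, only finitely many components of $R$ contribute. A finite component contributes a rational number, because its Gram matrix is integral.

An infinite component is an increasing union of finite connected sets to which (W) applies. Each of these has finitely many representations up to signed permutations of coordinates. By König's lemma the whole component has such a representation in $\ell^2$, with an infinite connected coordinate graph. The projections of $z$ and $z'$ on its span are square summable, so by (I) they are integer vectors. This proves the claim.

Put $w_i=(I-\Pi)(u_i-u_0)$ and $w=(I-\Pi)u_0$. Since $0$ lies in the closed convex hull of $\mathcal C$, the vector $w$ lies in the span of $w_1,\dots,w_t$. By the claim, all $\langle w_i,w_j\rangle$ and $\langle w,w_j\rangle$ are rational. So $w$ is a rational combination of the $w_i$, and $|w|^2$ is rational. Finally,

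$$\alpha=a(u_0,u_0)+|\Pi u_0|^2+|w|^2\in\mathbb Q.\qquad\square$$

## 4 A Parametrized Family of Programs

### 4.1 Substitution

**Lemma 5** *Let $B$ be a symmetric matrix with off-diagonal entries in $\{0,\dots,q\}$ and diagonal entries in $T_q$. Then $\lambda(B)\in T_q$.*

Proof: Replace each diagonal entry $B_{ii}$ by a $q$-matrix $A_i$ with $\lambda(A_i)\le B_{ii}$, and each other entry by a constant block. The value of the resulting $q$-matrix is that of $B$ with its diagonal changed to $(\lambda(A_i))$. By Proposition 1, the supremum of these values is $\lambda(B)$, and it belongs to $T_q$. □

For example, $T_4$ contains

$$D=\{0,\tfrac12,\tfrac34,1,\tfrac54,\tfrac32,\tfrac74\},$$

as well as $2$ and $5/2$. Apart from $5/4$, these numbers have the form $p-1/l$, which is the value of $pJ-I$ in order $l$. The number $5/4$ is the value of the $2\times2$ matrix with diagonal entries $1/2$ and off-diagonal entries $2$.

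The fact that 3 is a non-jump for $q=4$ is due to Rödl and Sidorenko [15]. A short proof is included in the next lemma.

**Lemma 6** *Let $q\ge4$, and let $B$ be as in Lemma 5. If $B_{cc}=3$ and some global maximum has $x_c>0$, then $\lambda(B)$ is a non-jump for $q$. In particular, $3$ is a non-jump.*

Proof: Let $N$ be the tridiagonal matrix of order $n+2$ with diagonal $(1,\frac52,\dots,\frac52,\frac12)$ and entries $-1$ next to the diagonal. By Lemma 5, $\tau_n=\lambda(3J-N)$ belongs to $T_4$.

The pivots of $N$ start at 1 and follow the rule $g\mapsto\frac52-\frac1g$, so they stay in $[1,2)$ until the last one. The last pivot is $\frac12-\frac1g<0$. Hence $x^TNx<0$ for some $x$. We may take $x\ge0$, as the off-diagonal entries are nonpositive. So $\tau_n>3$.

If an interior index $j$ is deleted, the interior pivots after it restart at $5/2$ and stay above 2. The last pivot is then positive, so the remaining matrix is PSD. Any feasible $x$ has $x_j\le1/n$ for some interior $j$, and therefore

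$$x^TNx\ge-2x_j(x_{j-1}+x_{j+1})\ge-2/n.$$

Thus $3<\tau_n\le3+2/n$. Replacing $B_{cc}$ by $\tau_n$ gives a member of $T_q$ in $(\lambda(B),\lambda(B)+2/n]$. □

### 4.2 Continued Fractions

Let $0\le m\le\infty$. Suppose that $d_j\in D$ for $j\ge0$ and $y_j\in(0,1)$ for $j\ge1$, with $j\le m$, satisfy

$$y_j=\frac1{3-d_j-y_{j+1}}\qquad(j\ge1),\tag{3}$$

where $y_{m+1}=0$ if $m$ is finite. Put

$$s=d_0+y_1,\qquad W=y_1+y_1y_2+y_1y_2y_3+\cdots.$$

**Lemma 7** *If $W\le4-s$, then $3+1/(5-s)\in T_5$. If $m$ is finite and $W<4-s$, then this number is a non-jump for every $q\ge5$.*

Proof: Define $B$ on the indices $c,0,1,2,\dots$, up to $m$. Its diagonal is $B_{cc}=3$ and $B_{jj}=d_j$. Off the diagonal, start with 3, add 1 if one of the two indices is $0$, and add 1 if they are consecutive integers. All entries are at most 5. For finitely supported feasible $x$,

$$\begin{aligned}x^TBx&=3+2x_0-(5-d_0)x_0^2-\sum_{j\ge1}(3-d_j)x_j^2+2\sum_{j\ge1}x_{j-1}x_j\\&=3+2x_0-(5-s)x_0^2-\sum_{j\ge1}\frac{(x_j-y_jx_{j-1})^2}{y_j}.\end{aligned}$$

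The sums run up to $m$, and the second line uses $3-d_j=1/y_j+y_{j+1}$.

The last expression is at most $3+1/(5-s)$. Equality holds when $x_0=1/(5-s)$ and $x_j=y_jx_{j-1}$. These weights sum to $(1+W)/(5-s)\le1$, and the remainder is placed on $c$.

For finite $m$, apply Lemmas 5 and 6. For infinite $m$, keep the weights up to index $j$ and move the rest to $c$. This loses $y_{j+1}x_j^2$, which tends to zero. So $3+1/(5-s)$ is the supremum of the values of the finite principal submatrices of $B$, and it lies in $T_5$. □

**Corollary 2** *Every $\alpha_k$ is a non-jump for $q\ge5$.*

Proof: Take $m=k$, all $d_j=0$, and $y_j=\rho_{k+1-j}$. Then $s=\rho_k$, and $W<1$ because all $y_j<1/2$. □

We now obtain a whole interval by choosing the digits $d_j$ greedily. The device resembles Shearer's construction of limit points of spectral radii [16]. Those limit points also consist of a sequence, found by Hoffman [9], followed by a continuum.

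**Theorem 6** *For $q\ge5$, we have $[\beta,q]\subset T_q$.*

Proof: Let $s\in[\rho,9/4]$, and put $t_0=s$. Given $t_j\in[\rho,9/4]$, let $d_j$ be the largest member of $D$ not exceeding $t_j-\rho$, and put

$$y_{j+1}=t_j-d_j,\qquad t_{j+1}=3-1/y_{j+1}.$$

From the spacing of $D$,

$$\rho\le y_{j+1}<\rho+\tfrac12<\tfrac89,\qquad\text{and}\qquad y_{j+1}<\rho+\tfrac14<\tfrac7{11}\ \text{ if }d_j\ne0.$$

So $t_{j+1}\in[\rho,2)$, the process continues indefinitely, and (3) holds.

Call $y_j$ *small* if $y_j\le7/11$. We claim that every partial sum of $y_j+y_jy_{j+1}+\cdots$ is at most $5/2$, and at most $7/4$ if $y_j$ is small. Use induction on the number of terms.

- If $y_{j+1}$ is small, the sum is at most $y_j(1+\frac74)$. This is less than $5/2$, and it is at most $7/4$ for small $y_j$.
- Otherwise $d_j=0$, so $y_j<1/2$ by (3). The sum is at most $\frac12(1+\frac52)=\frac74$.

If $y_1$ is small, then $W\le7/4\le4-s$. If it is not, then $s=y_1<1$ and $W\le5/2<4-s$. Lemma 7 now gives

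$$[\beta,37/11]\subset T_5.$$

To extend this interval, let $p\le q$ be a positive integer and let $\tau\in T_q$ with $\tau<p$. By Lemma 5, the value $\tau'$ of $\begin{pmatrix}\tau&p\\p&0\end{pmatrix}$ is in $T_q$, and

$$\frac1{p-\tau'}=\frac1{p-\tau}+\frac1p.$$

So the set $X_p=\{1/(p-\tau)\mid\tau\in T_q,\ \tau<p\}$ is closed under adding $1/p$. If it contains an interval of length greater than $1/p$, it contains everything to the right of that interval.

The set $X_4$ contains $[1/(4-\beta),11/7]$. This has length greater than $1/4$, because $1/(4-\beta)<1.28$. Hence $[\beta,4)\subset T_q$.

Suppose that $5\le p\le q$ and $[\beta,p-1)\subset T_q$. Then $X_p$ contains $[1/(p-\beta),1)$, which has length greater than $2/5$. Hence $[\beta,p)\subset T_q$. Induction on $p$ and closure under suprema finish the proof. □

## 5 Proofs of the Characterizations

**Theorem 7** *For $0\le\alpha<q$, the following are equivalent.*

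1. *$\alpha$ is a non-jump for $q$.*
2. *Some $\alpha$-configuration has a heavy point.*
3. *$\alpha$ belongs to the set given for $q$ in Theorem 1.*

Proof:

*1* ⇒ *2*. This is Corollary 1.

*2* ⇒ *3*. A heavy point forces $\alpha\ge3$, and hence $q\ge4$. If $\alpha=3$, or if $q\ge5$ and $\alpha\ge\beta$, there is nothing to prove. Theorem 4 covers the remaining cases.

*3* ⇒ *1*. For $\alpha=3$, use Lemma 6. For $q=4$ and $\alpha=3+1/(5-\tau)$, apply Lemma 6 to $\begin{pmatrix}3&4\\4&\tau\end{pmatrix}$, whose optimal weights are both positive. For $q\ge5$, use Corollary 2 and Theorem 6. □

This proves Theorem 1.

Proof of Theorem 2: The interval is given by Theorem 6. Let $\alpha\in T_q$, and take an $\alpha$-configuration from Corollary 1. If it has no heavy point, then $\alpha$ is rational by Theorem 5. Suppose it has one.

If $\alpha<\beta$, then $\alpha$ is $3$ or some $\alpha_k$, by Theorem 4. The only other case to consider is $q=4$ and $3<\alpha<4$. There Theorem 4 gives $\tau\in T_4$, $\tau<4$, with

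$$\frac1{4-\tau}=\frac1{4-\alpha}-1.$$

Rationality follows by induction on $\lfloor1/(4-\alpha)\rfloor$. □

## 6 Recognition Complexity

The authors of [8] asked for further classes of quadratic programs in which local optimality can be tested in polynomial time. Each jump provides one, with an exponent that depends on the jump and on $q$.

**Theorem 8** *Fix $q$ and a rational jump $\alpha$ for $q$. Given a $q$-matrix $A$ and a rational feasible point $\bar x$ of value $\alpha$, one can decide in polynomial time whether $\bar x$ is a local maximum of (P).*

Proof: By Lemma 3 and Theorem 7, there is an $m$ such that no spherical $q$-matrix of value $\alpha$ has an $(m,2)$-clique. Take $k$ from Theorem 3 for $m+1$.

First check that $\bar x$ is a second order point. Let $S$ be its support, and put

$$Z=\{i\notin S\mid(A\bar x)_i=\alpha\},\qquad G=(\alpha J-A)[S\cup Z].$$

A KKT point of a quadratic program is a local maximum exactly when the quadratic form is nonpositive on all feasible directions orthogonal to the gradient [5]. Since $G\bar x=0$, this says that $y^TGy\ge0$ whenever $y_Z\ge0$.

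Suppose that this fails. Choose a violating $y$ for which $R=\{i\in Z\mid y_i>0\}$ is minimal. The set $R$ is nonempty, since $G[S]$ is PSD.

For every $r\in R$, the matrix $G[(S\cup R)\setminus\{r\}]$ is PSD. Otherwise take $z$ supported on that set with $z^TGz<0$, and choose its sign so that $y^TGz\le0$. The form is negative on the whole segment from $y$ to $z$. The first point of this segment at which a coordinate in $R$ vanishes contradicts minimality.

Thus each $A[(S\cup R)\setminus\{r\}]$ is spherical with value $\alpha$, and $A[S\cup R]$ has no $(m+1,2)$-clique. By Theorem 3, $G[S\cup R]$ has a principal submatrix of order at most $k$ that is not PSD. It must include all of $R$, so $|R|\le k$.

It therefore suffices to examine the sets $R\subset Z$ with $|R|\le k$. If the $S$-part of a column of $G$ indexed by $R$ is outside the range of $G[S]$, there is a violation. Otherwise eliminate the free variables $y_S$, and test the Schur complement for copositivity. Its order is at most $k$, so this takes polynomial time. □

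## 7 Concluding Remarks

Theorem 1 locates every jump. Some related questions remain.

- At a jump $\alpha$, how large is the gap to the next Turán density? Our proof gives no useful estimate.
- There are only countably many finite families, so most of the densities in $[\beta,q]$ require infinite ones. Which come from finite families, and is $\beta$ among them?
- Can the exponent in Theorem 8 be made independent of $\alpha$ for some classes of multigraphs, as it is for simple graphs [8]?
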